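# An Exact Noise Threshold for Representation Learning from Videos

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much exogenous noise can be tolerated when a state representation for reinforcement learning is pre-trained on videos without action labels. Misra et al. (2024) proved that pre-training succeeds under temporally independent noise and can fail under temporally correlated noise. We find the boundary between these cases. Let $\beta$ and $\eta$ be their margin and coverage parameters, and let $\rho$ bound the maximal correlation of the noise between two frames. The threshold is

$$\rho^\star=\beta\sqrt{\frac{3\eta}{1+\eta}}.$$

At any fixed fraction of $\rho^\star$, polynomially many videos suffice, however many distractors there are. At $\rho=\rho^\star$, for integer $1/\eta$ and $\beta\le1/3$, every compact frozen representation can be suboptimal by a constant, even with unlimited video. Forward modeling reaches the threshold up to a constant factor. Temporal contrastive learning tolerates only $\Theta(\beta\eta^{3/2})$. Finally, an oversized codebook can make forward modeling discard the agent state under arbitrarily weak noise.

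## 1 Introduction

Videos of agents are much cheaper to collect than trajectories with actions and rewards. It is therefore attractive to learn a state decoder from video, freeze it, and use it for reinforcement learning (RL). The main obstacle is exogenous noise: parts of the scene that change over time but have nothing to do with the agent.

Misra et al. (2024) analyzed two extremes. If the noise is redrawn in every frame, forward modeling and temporal contrastive learning both recover the agent state. If the noise consists of copies of a binary agent, no method can tell which copy to keep. They asked which additional assumptions would restore efficient learning. Their experiments also suggest that forward modeling is the more robust of the two objectives. *How far can their upper bounds be extended? Do the two objectives stop working at the same point?*

We answer both questions in terms of the maximal correlation $\rho$ of the noise. This quantity measures the most predictable feature of the noise. It does not grow when independent distractors of the same strength are added.

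| Method | Succeeds for | Can fail for |
|---|---|---|
| Best possible | $\rho<\rho^\star$ | $\rho=\rho^\star$ |
| Forward modeling, one codeword per state | $\rho\le\beta\sqrt\eta/8$ | $\rho=\rho^\star$ |
| Temporal contrastive, square loss | $\rho\le\beta\eta^{3/2}/12$ | $\rho=17\beta\eta^{3/2}$ |
| InfoNCE with $B$ negatives | not analyzed | $\rho>8\beta\eta\sqrt B$ |

The threshold has a simple meaning: $\rho^\star$ is the least maximal correlation that an *agent* with margin $\beta$ and coverage $\eta$ can have. Noise at this level can imitate an agent. Our main upper bound shows that weaker noise cannot imitate even part of one. The hard instance of Misra et al. is the case $\eta=1/2$, where $\rho^\star=\beta$. With $S$ equally likely states, failure begins at $\beta\sqrt{3/(S+1)}$, which tends to zero as $S$ grows.

The closest later guarantees avoid the lower bound by using videos labeled with the identity of distinct demonstrators (Levine et al., 2025a; Rudolph et al., 2026). We use a single unlabeled dataset, allow stochastic dynamics, and need no model class for the noise dynamics. Appendix A discusses further work and credits the tools we use.

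## 2 Preliminaries and Overview

**Mathematical Notation.** We write $[N]=\{1,\dots,N\}$, and $\mathrm{TV}$ denotes total variation distance. Information is measured in nats. The maximal correlation $\mathrm{cor}(U;V)$ is the supremum of $\mathbb E[a(U)b(V)]$ over centered functions of variance at most one. Witsenhausen (1975) proved that independent pairs $(U_i,V_i)$ satisfy

$$\mathrm{cor}(U_1,\dots,U_d;V_1,\dots,V_d)=\max_i\mathrm{cor}(U_i;V_i).\tag{1}$$

**Exogenous Block MDPs.** An Ex-Block MDP (Efroni et al., 2022) has horizon $H$, a finite endogenous state $s_h$, and an exogenous state $\xi_h$. Actions affect only the endogenous state. Rewards lie in $[0,1]$ and depend on that state and the action. The exogenous state is an independent Markov chain. The frame $x_h$ is drawn from an emission distribution $q(\cdot\mid s_h,\xi_h)$ on a countable set, and it determines $s_h$. As in Misra et al., videos may continue past step $H$.

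**Pairs of Frames.** We learn one decoder per step. Fix a step $h$ and a lag $k$. Write $(x,s,\xi)$ for the variables at step $h$ and $(x',s',\xi')$ for those at step $h+k$. Let $\mathcal S$ be the set of states reachable at step $h$, with $S=|\mathcal S|\ge2$. Under the video distribution:

- $\mu$ and $\nu$ are the laws of $s$ and $s'$;
- $P_s$ is the law of $s'$ given $s$;
- $D_s$ is the law of $x'$ given $s$, and $\bar D$ is the law of $x'$.

**Problem Statement.** We have $n$ independent videos and a finite class $\Phi$ of maps from frames to $[N]$. The class contains the true decoder $\phi^\star$, up to relabeling. A decoder $\phi$ is *$\varepsilon$-accurate* if some injection $\iota:\mathcal S\to[N]$ satisfies $\mathbb P(\phi(x)\ne\iota(s)\mid s)\le\varepsilon$ for every $s$. We also use

$$\mathrm{err}(\phi)=\min_{\alpha:[N]\to\mathcal S}\mathbb P\big(\alpha(\phi(x))\ne s\big).$$

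If $N=S$ and $\mathrm{err}(\phi)\le\varepsilon\min_s\mu(s)$ with $\varepsilon<1$, then the best $\alpha$ is a bijection and $\phi$ is $\varepsilon$-accurate.

Accuracy at every step suffices for RL, by the coupling argument of Misra et al. A tabular algorithm run on the true states acts independently of the noise. Each frame in that run is therefore misdecoded with probability at most $\varepsilon$. The run on decoded states is identical until the first mistake. An algorithm that uses $m$ episodes thus loses at most $mH\varepsilon$ in success probability and $H^2\varepsilon$ in value.

## 3 Methods for Pre-training on Videos

The first two methods are those of Misra et al., applied at a fixed step. The third is designed to reach the exact threshold. All function classes are finite.

**Forward Modeling.** Maximize $\sum_i\ln f(x_i'\mid\phi(x_i))$ over $f\in\mathcal F$ and $\phi\in\Phi$. We assume that some $f^\star\in\mathcal F$ satisfies $f^\star(\cdot\mid\phi^\star(x))=D_s$. This head represents the marginal law of the noise but none of its dynamics.

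**Temporal Contrastive Learning.** Each example is a triple $(x,y,z)$, where $z$ is a fair bit. If $z=1$, then $y=x'$. Otherwise $y\sim\bar D$ comes from another video. Minimize the empirical mean of $(z-g(\phi(x),y))^2$ over $\phi\in\Phi$ and $[0,1]$-valued heads $g\in\mathcal G$. We assume that $\mathcal G$ contains the optimal head for $\phi^\star$, which is $g_s^\star=D_s/(D_s+\bar D)$.

We also consider InfoNCE (van den Oord et al., 2018). It takes $y_0=x'$, independent negatives $y_1,\dots,y_B\sim\bar D$, and nonnegative scores $g$. Its loss is $-\ln\big(g(\phi(x),y_0)/\sum_{j=0}^Bg(\phi(x),y_j)\big)$.

**Table Matching.** This method also uses a realizable class $\Phi'$ of decoders for step $h+k$, with range $[N']$. A *table* is the joint law of

$$\big(\psi_1(x),\psi_2(x),\psi_1'(x'),\psi_2'(x')\big),\qquad\psi_1,\psi_2\in\Phi,\quad\psi_1',\psi_2'\in\Phi'.$$

Consider all $(\eta,\beta,\rho)$-models, defined in the next section, whose decoders lie in $\Phi\times\Phi'$. Given a tolerance $\kappa$, choose one whose tables are all within TV distance $\kappa/2$ of the empirical tables, and return its decoder for $x$. We make no claim of computational efficiency.

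## 4 How Much Exogenous Noise Can Video Pre-training Tolerate?

We give the upper bounds first and then the matching lower bound. Full proofs are in Appendix B.

### 4.1 Upper Bounds Below the Threshold

**Assumption 1 (Data Collection).** The videos come from a mixture of policies that act only on the endogenous state. For some $0<\eta\le1/2$, every $s\in\mathcal S$ has $\mu(s)\ge\eta$.

**Assumption 2 (Margin).** Distinct states satisfy $\mathrm{TV}(P_s,P_{\tilde s})\ge\beta>0$.

**Justification for Assumptions 1 and 2.** These are the data and forward margin assumptions of Misra et al. at step $h$. The first makes $(s,s')$ independent of $(\xi,\xi')$. It follows that $D_s(x')=P_s(s')\,\mathbb P(x'\mid s')$, so $\mathrm{TV}(D_s,D_{\tilde s})=\mathrm{TV}(P_s,P_{\tilde s})$.

**Assumption 3 (Noise Predictability).** $\mathrm{cor}(\xi;\xi')\le\rho$.

**Justification for Assumption 3.** Block MDPs have $\rho=0$. By (1), the assumption allows any number of independent distractors that each satisfy it. Maximal correlation is also submultiplicative along a Markov chain, so a one-step bound $\rho_1$ gives $\rho_1^k$ at lag $k$.

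By (1), we may absorb the emission randomness into $\xi$ and $\xi'$. An **$(\eta,\beta,\rho)$-model** is then a law for $(x,x')$, together with decoders for $s$ and $s'$, such that:

- $x$ is a function of $(s,\xi)$, and $x'$ is a function of $(s',\xi')$;
- $(s,s')$ is independent of $(\xi,\xi')$;
- the coverage, margin and correlation bounds above hold.

**Theorem 1 (Learning up to the Threshold).** *Let $\gamma,\varepsilon,\delta\in(0,1)$. Suppose Assumptions 1–3 hold with $\rho=(1-\gamma)\rho^\star$. For a suitable $\kappa$, table matching is $\varepsilon$-accurate with probability at least $1-\delta$ once*

$$n\ \ge\ (\gamma\beta\eta)^{-C_0\ln(2/\gamma)}\cdot\frac{(NN')^2+\ln(|\Phi||\Phi'|/\delta)}{\varepsilon^2},$$

*where $C_0$ is an absolute constant.*

The proof compares the true model with the selected one. A singular function of the agent's transition whose singular value exceeds $\rho$ must be nearly endogenous in both models. These functions split the two state spaces into matched blocks. Conditioning on a block preserves the margin and the noise while improving coverage, so the argument can be repeated. A sharp inequality shows that $O(\ln(2/\gamma))$ rounds separate all states.

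**Theorem 2 (Forward Modeling).** *Under Assumptions 1–3 with $\rho\le\beta\sqrt\eta/8$, forward modeling satisfies, with probability at least $1-\delta$,*

$$\mathrm{err}(\hat\phi)\le\frac{16\ln(|\mathcal F||\Phi|/\delta)}{\beta^2n}+\frac{32(N-S)\rho^2}{\beta^2}.$$

When $N=S$, as in Misra et al., the noise leaves no error floor. The decoder can then spend capacity on noise only by confusing states, which costs more likelihood than it gains.

**Theorem 3 (Temporal Contrastive Learning).** *Under Assumptions 1–3 with $N=S$ and $\rho\le\beta\eta^{3/2}/12$, square-loss contrastive learning on $n$ independent examples satisfies, with probability at least $1-\delta$,*

$$\mathrm{err}(\hat\phi)\le\frac{32}{\eta^2\beta^2}\sqrt{\frac{2\ln(|\mathcal G||\Phi|/\delta)}{n}}.$$

### 4.2 Every Method Fails at the Threshold

**Theorem 4 (Lower Bound).** *Let $S,d\ge2$ be integers, $\eta=1/S$, and $0<\beta\le1/3$. In each setting below there are Ex-Block MDPs $M_1,\dots,M_d$ with optimal value $1$ and a common realizable class of $d$ decoders per step.*

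*(a) The horizon is $1$, and $(x_1,x_2)$ satisfies Assumptions 1–3 with $\rho=\rho^\star$.*

*(b) The horizon is arbitrary and $S$ is an odd prime. The videos are stationary, and all consecutive pairs satisfy Assumptions 1–3 with $\rho=2\beta\sqrt\eta$.*

*Suppose an algorithm reads any number of videos and outputs a decoder $\hat\phi$ with at most $L$ values, not necessarily from the class. Then, for some $i$,*

$$\mathbb E\Big[\sup_\varphi V_{M_i}(\varphi\circ\hat\phi)\Big]\le\frac1S+\sqrt{\frac{\ln L}{2d}},$$

*where $V$ is expected return and $\varphi$ ranges over policies that see only decoded frames. In contrast, $\lceil\log_2(d/\delta)\rceil$ action-labeled episodes identify the true decoder with probability at least $1-\delta$.*

Every decoder with $L\le e^{|\Phi|/8}$ values is therefore suboptimal by at least $1/4$. The bound of Misra et al. gives suboptimality of order $1/\log L$. Part (a) and Theorem 1 establish the exact threshold. The terminal frame in (a), at which no action is taken, has $S!$ endogenous states. Part (b) has $S$ states at every step, at the cost of a factor at most $4/3$ in $\rho$.

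## 5 Where the Standard Objectives Fail

**Contrastive learning fails well below the threshold.**

**Theorem 5.** *Let $0<\eta\le1/4$, $0<\beta\le1/2$ and $0<\rho\le1$. There is an $(\eta,\beta,\rho)$-model with three states and one noise bit, and a three-valued decoder $\phi_{\rm bad}$ that merges two states, with the following property. With optimal heads, $\phi_{\rm bad}$ has strictly smaller population loss than $\phi^\star$:*

- *for the square loss, if $\rho\ge17\beta\eta^{3/2}$;*
- *for InfoNCE, if $\rho>8\beta\eta\sqrt B$.*

If $\Phi=\{\phi^\star,\phi_{\rm bad}\}$ and both optimal heads are available, training selects $\phi_{\rm bad}$ with probability tending to one. Theorem 3 thus has the right threshold up to a constant. InfoNCE needs $\Omega(1/\eta)$ negatives to match the tolerance of forward modeling. The cause is that two rare states are seldom compared with each other, so the loss gains little from separating them.

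Misra et al. also give an example that favors forward modeling. It uses forward heads that are product distributions over coordinates. With unrestricted heads, both of its decoders have excess log loss $\ln2$. Theorems 2 and 5 separate the objectives without restricting the heads.

**A larger codebook can remove the agent state.** The second term in Theorem 2 is small when $N\ll\beta^2/\rho^2$. This restriction is necessary.

**Theorem 6.** *Let $N$ be an odd prime, $0<\beta\le1$ and $0<\rho\le N^{-1/2}$. There is a two-state $(1/2,\beta,\rho)$-model in which every population optimum of forward modeling, over all $N$-valued decoders and all heads, has*

$$\mathrm{err}(\phi)\ge\frac12-\frac{8\beta^2}{N\rho^2}.$$

Fix a small $\beta$ and take $\rho=N^{-1/2}$ with $N$ large. Two codewords recover the state, by Theorem 2. With $N$ codewords, the state is decoded barely better than by a coin flip.

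## 6 Conclusion

Video pre-training extends from temporally independent noise to noise of maximal correlation below $\beta\sqrt{3\eta/(1+\eta)}$, and in general no further. Forward modeling comes within a constant factor of this limit when its codebook has the right size. Temporal contrastive learning loses a factor of order $\eta$. We leave open whether the sample size in Theorem 1 can be polynomial in $1/\gamma$. For stationary videos, our bounds place the leading constant between $\sqrt3$ and $2$.

# Appendix

## A Additional Related Work

**Learning under Exogenous Noise.** Efroni et al. (2022) and Levine et al. (2025b) recover the endogenous state using actions. The latter also assume that the noise mixes. Without actions, Levine et al. (2025a) prove a sample bound for deterministic latent dynamics and two distinct demonstrators. Rudolph et al. (2026) give a population guarantee from policy labels. These action-free results are incomparable with ours, since they use extra supervision in place of Assumption 3. Lee et al. (2026) analyze noise in linear latent action models.

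**Predictability and Feature Suppression.** The principle that temporal objectives select predictable features goes back to slow feature analysis (Wiskott and Sejnowski, 2002). Sobal et al. (2022) and Gulati and Nemenman (2026) study failures caused by slow distractors. Chen et al. (2021) document competition between features in contrastive learning. The failures in Theorems 5 and 6 occur with noise that is far less predictable than the agent.

**Tools.** Hiding the agent among identical copies, and comparing two frames that share a codeword, both come from Misra et al. (2024). Inequality (3) is the classical bound on Gini's mean difference (see Glasser, 1962). The compression step in Theorem 4 is the random access code argument (Ambainis et al., 2002). Table matching is a minimum distance estimator in the style of Yatracos (1985). The square-root likelihood ratio is a standard device (van de Geer, 2000).

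## B Proofs of Theoretical Statements

### B.1 The Least Predictable Agent

**Lemma 1.** *Let $P_1,\dots,P_m$, with $m\ge2$, have pairwise TV distance at least $\beta$ and densities $v_i$ with respect to a probability measure $\nu$. Let the weights $\mu_i\ge\eta>0$ have sum $c$. Suppose*

$$\|v_i-v_j\|_{L^2(\nu)}^2\le\lambda^2\Big(\frac1{\mu_i}+\frac1{\mu_j}\Big)\qquad\text{for all }i\ne j.\tag{2}$$

*Then $3\beta^2/\lambda^2\le1/\eta+1/c$.*

*Proof.* For reals $z_1\le\dots\le z_m$ with mean $\bar z$, we have $\sum_{i<j}|z_i-z_j|=\sum_i(2i-m-1)(z_i-\bar z)$. The squared coefficients sum to $m(m^2-1)/3$, and $m\sum_i(z_i-\bar z)^2=\sum_{i<j}(z_i-z_j)^2$. By Cauchy–Schwarz,

$$\Big(\sum_{i<j}|z_i-z_j|\Big)^2\le\frac{m^2-1}3\sum_{i<j}(z_i-z_j)^2.\tag{3}$$

Apply this pointwise to the densities and integrate. Jensen's inequality, the margin and (2) give

$$m^2(m-1)^2\beta^2\le\frac{m^2-1}3\,\lambda^2(m-1)\sum_i\frac1{\mu_i}.$$

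The largest weight is at least $c/m$. Hence

$$\frac{3\beta^2}{\lambda^2}\le\frac{m+1}{m^2}\Big(\frac{m-1}\eta+\frac mc\Big)=\frac1\eta+\frac1c+\Big(\frac1{mc}-\frac1{m^2\eta}\Big).$$

The last term is nonpositive because $c\ge m\eta$. ∎

For a model, put $v_s=P_s/\nu$ and take the singular value decomposition

$$v_s(s')=1+\sum_j\sigma_ja_j(s)b_j(s').$$

It has fewer than $S\le1/\eta$ terms, with $0<\sigma_j\le1$. The $a_j$ and $b_j$ are centered and orthonormal in $L^2(\mu)$ and $L^2(\nu)$, respectively. For $s\ne\tilde s$,

$$\|v_s-v_{\tilde s}\|^2=\sum_j\sigma_j^2\big(a_j(s)-a_j(\tilde s)\big)^2,\qquad\sum_j\big(a_j(s)-a_j(\tilde s)\big)^2\le\frac1{\mu(s)}+\frac1{\mu(\tilde s)}.\tag{4}$$

The second statement is Bessel's inequality for $\mathbf 1_s/\mu(s)-\mathbf 1_{\tilde s}/\mu(\tilde s)$. Lemma 1 with $c=1$ now gives $\mathrm{cor}(s;s')=\max_j\sigma_j\ge\rho^\star$.

### B.2 Upper Bound for Table Matching

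Let $M$ and $\tilde M$ be $(\eta,\beta,\rho)$-models with state sets $\mathcal S$ and $\mathcal T$. Write $(s,s')$ and $(t,t')$ for the outputs of their respective decoders. All four are functions of the frames, so they have a joint law under each model. Call the models *$\kappa$-close* if these two laws are within TV distance $\kappa$. Functions defined on a support are extended by zero. Set

$$\lambda=(1-\tfrac{2\gamma}3)\rho^\star,\quad\lambda_+=(1-\tfrac\gamma3)\rho^\star,\quad K=\frac{64}{\eta^4\lambda^2(\lambda-\rho)(\lambda_+^2-\lambda^2)},\quad K'=\frac{8K}{\eta^3}.$$

Then $\rho<\lambda<\lambda_+\le1$ and $K'=(\gamma\beta\eta)^{-O(1)}$.

**Lemma 2 (One Round).** *Suppose the models are $\kappa$-close and $0<K'\kappa\le1$. Then $\mathcal S$ and $\mathcal T$ can be partitioned into nonempty matched blocks $C\leftrightarrow\tilde C$ such that:*

*(a) under $M$, the values $s$ and $t$ lie in matched blocks except with probability $\eta K'\kappa/4$;*

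*(b) the conditional laws $M(\cdot\mid s\in C)$ and $\tilde M(\cdot\mid t\in\tilde C)$ are $K'\kappa$-close $(\eta,\beta,\rho)$-models;*

*(c) states of $M$ in the same block satisfy (2) with $\lambda_+$ in place of $\lambda$.*

*Proof.* We first show that large singular directions of $M$ are nearly functions of $t$. Let $(\sigma,a,b)$ be a singular triple of $M$ with $\sigma\ge\lambda$. Abbreviate $a=a(s)$ and $b=b(s')$. By independence of the noise, under $M$,

$$\mathbb E[b\mid x]=\sigma a,\qquad\mathbb E[a\mid x']=\sigma b.\tag{5}$$

Coverage gives $|a|\le\eta^{-1/2}$. By (5), both $|a|$ and $|b|$ are at most $W=1/(\lambda\sqrt\eta)$. Let $\tilde{\mathbb E}$ denote expectation under $\tilde M$, and define

$$u=a-\tilde{\mathbb E}[a\mid t],\qquad w=b-\tilde{\mathbb E}[b\mid t'],\qquad Y=ub+aw-\sigma(ua+bw).$$

The variable $Y$ is a function of $(s,t,s',t')$ with $|Y|\le8W^2$. Since $u$ depends only on $x$ and $w$ only on $x'$, (5) gives $\mathbb EY=0$.

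Under $\tilde M$, conditionally on $(t,t')$, the variables $u$ and $w$ are centered functions of the first and second noise variables. Therefore

$$\tilde{\mathbb E}[ub]=\tilde{\mathbb E}[aw]=\tilde{\mathbb E}[uw]\le\tfrac\rho2\,\tilde{\mathbb E}[u^2+w^2].$$

Also $\tilde{\mathbb E}[ua]=\tilde{\mathbb E}u^2$ and $\tilde{\mathbb E}[bw]=\tilde{\mathbb E}w^2$. Thus $\tilde{\mathbb E}Y\le-(\sigma-\rho)\tilde{\mathbb E}[u^2+w^2]$. Closeness gives $|\tilde{\mathbb E}Y|\le16W^2\kappa$, so

$$\tilde{\mathbb E}u^2\le\frac{16W^2\kappa}{\lambda-\rho}.\tag{6}$$

Join $s\in\mathcal S$ to $t\in\mathcal T$ if the pair has probability at least $K\kappa$ under $\tilde M$. The blocks are the two sides of each connected component.

*(a)* There are at most $\eta^{-2}$ pairs, and $\tilde M(s\notin\mathcal S)\le\kappa$. Under either model, the probability that $(s,t)$ is not an edge is therefore at most

$$K\kappa/\eta^2+2\kappa\le\zeta:=2K\kappa/\eta^2=\eta K'\kappa/4.$$

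Since $\zeta<\eta$, no vertex is isolated, and all blocks are nonempty.

*(b)* The events $A=\{s\in C\}$ and $\tilde A=\{t\in\tilde C\}$ agree on edges. For any event $E$ determined by $(s,t,s',t')$,

$$|M(E\cap A)-\tilde M(E\cap\tilde A)|\le\kappa+\zeta\le2\zeta.$$

Apply this to $E$ and to the whole space, and use $M(A)\ge\eta$. The conditional probabilities of $E$ then differ by at most $4\zeta/\eta=K'\kappa$. Conditioning a model on its own endogenous state preserves independence, the transition rows and the noise. It can only improve coverage.

*(c)* By (6), every edge has $|u|\le4W/\sqrt{K(\lambda-\rho)}$. Two states in one component are joined by a path of at most $2/\eta$ edges. Hence

$$\big(a(s)-a(\tilde s)\big)^2\le\frac{64W^2}{\eta^2K(\lambda-\rho)}=\eta(\lambda_+^2-\lambda^2).$$

In (4), the terms with $\sigma_j\ge\lambda$ thus contribute at most $\lambda_+^2-\lambda^2$. The others contribute at most $\lambda^2(1/\mu(s)+1/\mu(\tilde s))$. Since $1/\mu(s)+1/\mu(\tilde s)\ge1$, the claim follows. ∎

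**Proof of Theorem 1.** Put $R=\lceil\log_3(1/\gamma)\rceil+2$ and $\kappa=\varepsilon(K')^{-R}$. There are at most $|\Phi|^2|\Phi'|^2$ tables, each with at most $2^{(NN')^2}$ events. By Hoeffding's inequality and a union bound, the true model $M$ is feasible with probability at least $1-\delta$ once

$$n\ge2\kappa^{-2}\big((NN')^2+2\ln(|\Phi||\Phi'|/\delta)\big).$$

The stated sample size ensures this. On that event, the selected model $\tilde M$ is $\kappa$-close to $M$.

Apply Lemma 2. Then apply it to the conditional models of every block with at least two states of $M$, continuing for $R$ rounds. The models at depth $j$ are $(K')^j\kappa$-close, so every application is valid.

We claim that all final blocks of $\mathcal S$ are singletons. Otherwise there is a chain $\mathcal S=C^{0}\supseteq\dots\supseteq C^{R}$ of blocks with at least two states. Define

$$m_j=\mu(C^j)/\eta\ge2,\qquad\Lambda=\frac{3\beta^2}{\lambda_+^2}=\frac{1+1/\eta}{(1-\gamma/3)^2},\qquad e_j=\Lambda-1-m_j.$$

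Conditionally on $C^j$, each state has weight at least $1/m_j$, and $C^{j+1}$ has total weight $m_{j+1}/m_j$. Lemmas 1 and 2(c) give $\Lambda\le m_j+m_j/m_{j+1}$. Equivalently,

$$m_j\ge(1+e_j)\,m_{j+1}.\tag{7}$$

We have $e_0\ge(2\gamma/3)(1+1/\eta)\ge2\gamma$. By (7), $e_{j+1}-e_j=m_j-m_{j+1}\ge2e_j$. So $e_j$ at least triples in each round, and $e_{R-2}\ge1$. Two more uses of (7) give $m_{R-1}\le m_{R-2}/2<\Lambda/2$ and then $m_R\le m_{R-1}/(\Lambda-m_{R-1})<1$. This contradicts $m_R\ge2$.

The states of $M$ are thus matched to disjoint nonempty subsets of $\mathcal T$, so $|\mathcal S|\le|\mathcal T|$. Exchanging the models gives the reverse inequality. Each subset is therefore a singleton, which defines an injection $\iota$. Blocks at the same depth are disjoint, so Lemma 2(a) gives

$$M(t\ne\iota(s))\le\sum_{j<R}\frac\eta4(K')^{j+1}\kappa\le\eta\varepsilon.$$

Dividing by $\mu(s)\ge\eta$ proves $\varepsilon$-accuracy. ∎

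### B.3 Upper Bounds for the Standard Objectives

Fix $\phi\in\Phi$. Write $\mathbf 1_t=\mathbf 1\{\phi(x)=t\}$ and $p_t=\mathbb E\mathbf 1_t$, omitting values with $p_t=0$. Given $t=\phi(x)$, draw a conditionally independent copy $\tilde s$ of $s$. Define

$$G=\mathbb P(s\ne\tilde s)=\sum_{s,t}\mathbb P(s,t)\big(1-\mathbb P(s\mid t)\big),\qquad U=N-S+G/\eta.$$

We have $G\ge\sum_tp_t(1-\max_s\mathbb P(s\mid t))=\mathrm{err}(\phi)$. The next lemma bounds what $\phi$ can gain from the noise.

**Lemma 3.** *For square-integrable functions $b_{st}(x')$ and $c_{st}(s')$,*

$$\Big|\sum_{s,t}\mu(s)\,\mathrm{Cov}(\mathbf 1_t,b_{st}\mid s)\Big|\le\rho\sqrt{U\sum_{s,t}\mu(s)\,p_t\,\mathbb E[(b_{st}-c_{st})^2\mid s]}.$$

*Proof.* Given $(s,s')$, the variable $\mathbf 1_t-\mathbb P(t\mid s)$ is a centered function of $\xi$, and its variance does not depend on $s'$. Subtracting $c_{st}$ therefore leaves the covariance unchanged. Apply Assumption 3 conditionally on $(s,s')$ and average over $s'$. This gives

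$$|\mathrm{Cov}(\mathbf 1_t,b_{st}\mid s)|\le\rho\sqrt{\mathrm{Var}(\mathbf 1_t\mid s)\;\mathbb E[(b_{st}-c_{st})^2\mid s]}.$$

The claim follows by Cauchy–Schwarz, because

$$\sum_{s,t}\frac{\mu(s)\mathrm{Var}(\mathbf 1_t\mid s)}{p_t}\le N-\sum_{s,t}\mathbb P(s\mid t)\mathbb P(t\mid s)=N-S+\sum_{s,t}\mathbb P(t\mid s)\big(1-\mathbb P(s\mid t)\big)\le U.\qquad∎$$

**Proof of Theorem 2.** Let $\mathsf h^2(P,Q)=\frac12\sum(\sqrt P-\sqrt Q)^2$, so that $\mathsf h^2\ge\mathrm{TV}^2/2$. Fix $f$, write $f_t=f(\cdot\mid t)$, and put $\Delta=\mathbb E\,\mathsf h^2(D_s,f_t)$. The triangle inequality for $\mathsf h$ gives

$$4\Delta\ge\mathbb E\,\mathsf h^2(D_s,D_{\tilde s})\ge\beta^2G/2.\tag{8}$$

Let $r(t)$ minimize $\mathsf h^2(D_r,f_t)$ over states $r$. In Lemma 3, take

$$b_{st}=\sqrt{f_t(x')/D_s(x')},\qquad c_{st}=\sqrt{D_{r(t)}(x')/D_s(x')}=\sqrt{P_{r(t)}(s')/P_s(s')}.$$

Then $\mathbb E[b_{st}\mid s]=1-\mathsf h^2(D_s,f_t)$ and $\mathbb E[(b_{st}-c_{st})^2\mid s]\le2\mathsf h^2(D_{r(t)},f_t)$. The choice of $r(t)$ gives $\sum_tp_t\mathsf h^2(D_{r(t)},f_t)\le\Delta$. Hence

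$$\mathbb E\sqrt{\frac{f(x'\mid\phi(x))}{D_s(x')}}\le1-\Delta+\rho\sqrt{2U\Delta}\le1-\tfrac34\Delta+2\rho^2U.$$

By the bound on $\rho$, we have $2\rho^2G/\eta\le\beta^2G/32$. By (8), the right side is therefore at most $e^{-J}$, where

$$J=\beta^2G/16-2(N-S)\rho^2.$$

Apply Markov's inequality to the product of these square roots over the sample. The pair $(f,\phi)$ has likelihood at least that of $(f^\star,\phi^\star)$ with probability at most $e^{-nJ}$. By a union bound, the maximizer has $J\le\ln(|\mathcal F||\Phi|/\delta)/n$ with probability at least $1-\delta$. Rearranging and using $\mathrm{err}\le G$ completes the proof. ∎

**Proof of Theorem 3.** Fix $g$, and let $\mathcal E$ be the population loss of $(g,\phi)$ minus that of $(g^\star,\phi^\star)$. Consider a modified experiment in which a positive $y$ is drawn from $D_s$, independently of $x$ given $s$. There $g^\star$ is the Bayes predictor, and its loss is unchanged. With $A_s=D_s+\bar D$ and $g_t=g(t,\cdot)$, the excess loss in the modified experiment is

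$$\Delta=\tfrac12\,\mathbb E\sum_yA_s(y)\big(g_t(y)-g_s^\star(y)\big)^2.$$

The two experiments differ only on positive examples, so

$$\mathcal E-\Delta=\tfrac12\sum_{s,t}\mu(s)\,\mathrm{Cov}\big(\mathbf 1_t,(1-g_t(x'))^2\mid s\big).$$

Let $\bar g_t=\mathbb E[g_t(x')\mid s']$. In Lemma 3, take $b_{st}=(1-g_t)^2$ and $c_{st}=(1-\bar g_t)^2$, so that $|b_{st}-c_{st}|\le2|g_t-\bar g_t|$. Each $g_s^\star$ is a function of $s'$, and $A_s\ge\bar D$. Thus $\sum_tp_t\mathbb E_{\bar D}(g_t-\bar g_t)^2\le2\Delta$, and

$$|\mathcal E-\Delta|\le\rho\sqrt{2U\Delta}.\tag{9}$$

Next, add the expressions for $\Delta$ in terms of $s$ and of $\tilde s$, and minimize pointwise over $g_t(y)$. This gives

$$4\Delta\ge\mathbb E\sum_y\frac{A_sA_{\tilde s}}{A_s+A_{\tilde s}}(g_s^\star-g_{\tilde s}^\star)^2=\mathbb E\sum_y\frac{\bar D^2}{A_sA_{\tilde s}}\cdot\frac{(D_s-D_{\tilde s})^2}{A_s+A_{\tilde s}}\ge\frac{\eta^2\beta^2G}4.$$

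The last step uses $A_s\le2\bar D/\eta$, Cauchy–Schwarz, and $\sum_y(A_s+A_{\tilde s})=4$.

Since $N=S$, we have $U=G/\eta\le16\Delta/(\eta^3\beta^2)$. The right side of (9) is then at most $\sqrt{32}\,\Delta/12\le\Delta/2$. Hence $\mathcal E\ge\eta^2\beta^2G/32$. By Hoeffding's inequality and a union bound, the empirical minimizer has $\mathcal E\le\sqrt{2\ln(|\mathcal G||\Phi|/\delta)/n}$ with probability at least $1-\delta$. ∎

### B.4 Lower Bound at the Threshold

**Proof of Theorem 4.** We construct two transition kernels and then turn each into a family of MDPs.

**The ranking kernel, for (a).** Let $s$ be uniform on $[S]$. The next state is a permutation $\omega$ of $[S]$. Put

$$r_s(\omega)=2\omega(s)-S-1,\qquad\theta=\frac{3\beta}{S+1},\qquad P_s(\omega)=\frac{1+\theta r_s(\omega)}{S!}.$$

These are probability distributions, since $\theta(S-1)\le1$ and $r_s$ has uniform average zero. Since $\sum_sr_s=0$, the law $\nu$ is uniform. Two distinct uniform elements of $[S]$ have mean distance $(S+1)/3$. Therefore

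$$\mathrm{TV}(P_s,P_{\tilde s})=\theta\,\mathbb E_\nu|\omega(s)-\omega(\tilde s)|=\beta.$$

We have $\mathbb E_\nu r_s^2=(S^2-1)/3$, and $\mathbb E_\nu r_sr_{\tilde s}=-(S+1)/3$ for $s\ne\tilde s$. For centered $a$, the conditional mean $\mathbb E[a(s)\mid\omega]=\frac\theta S\sum_sa(s)r_s(\omega)$ thus has variance

$$\frac{\theta^2}{S^2}\cdot\frac{S(S+1)}3\sum_sa(s)^2=\frac{3\beta^2}{S+1}\,\mathrm{Var}(a).$$

So the maximal correlation is exactly $\rho^\star$.

**The quadratic residue walk, for (b).** Let $p$ be an odd prime and $\chi$ the Legendre symbol modulo $p$. For $0<\theta\le1$, set

$$P_s(s')=\frac{1+\theta\chi(s'-s)}p.\tag{10}$$

This kernel is circulant, and the uniform law is stationary. Quadratic Gauss sums have modulus $\sqrt p$, so all its nontrivial singular values equal $\theta/\sqrt p$. For $s\ne\tilde s$, the identity $\sum_y\chi(y-s)\chi(y-\tilde s)=-1$ gives $\sum_y(\chi(y-s)-\chi(y-\tilde s))^2=2p$. Each difference has absolute value at most $2$, so the absolute differences sum to at least $p$. The margin is therefore at least $\theta/2$. Take $p=S$ and $\theta=2\beta$.

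**The MDPs.** A frame has $d$ coordinates, initially independent and uniform. The actions are the possible next states of the kernel. In $M_i$, coordinate $i$ is endogenous and moves to the chosen action. The other coordinates follow the kernel independently. The demonstrator draws its action from $P_s$. By (1), the assumptions hold with the stated $\rho$. The decoder class consists of the $d$ coordinate projections.

Assign a different action to each initial state. The first step gives reward $1$ for playing the action assigned to the endogenous state. All other rewards are zero, so the optimal value is $1$.

**Frozen decoders.** In every $M_i$, a video consists of $d$ independent runs of the kernel. The law of $\hat\phi$ therefore does not depend on $i$. Fix a decoder $\phi$ with at most $L$ values, and let $x=(x^1,\dots,x^d)$ be the first frame. Independence of the coordinates gives

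$$\sum_iI(x^i;\phi(x))\le I(x;\phi(x))\le\ln L.$$

If $x^i$ and $\phi(x)$ were independent, any guess of $x^i$ would succeed with probability at most $1/S$. By Pinsker's inequality, the true success probability is at most $1/S+\sqrt{I(x^i;\phi(x))/2}$. This bounds the value in $M_i$. Averaging over $i$ and $\hat\phi$, and using concavity, proves the claim.

**Action labels.** After the first step, coordinate $i$ always equals the action. Any other coordinate does so with probability at most $1/2$. After $m$ episodes, a wrong coordinate remains consistent with probability at most $d2^{-m}$. ∎

### B.5 Why Contrastive Learning Fails Earlier

**Proof of Theorem 5.** The states are $0,+,-$, with probabilities $1-2\eta,\eta,\eta$. State $0$ stays fixed. The other two keep their sign with probability $(1+\beta)/2$ and flip it otherwise. The noise is a uniform sign that is kept with probability $(1+\rho)/2$. With $x=(s,\xi)$, this is an $(\eta,\beta,\rho)$-model. Let $\phi_{\rm bad}$ output $\xi$ when $s=0$ and a third symbol otherwise.

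Both decoders refine the partition into the classes $\{0\}$ and $\{+,-\}$. Each reveals a uniform bit with correlation $u$ inside one class of mass $m$. For $\phi^\star$ we have $(m,u)=(2\eta,\beta)$. For $\phi_{\rm bad}$ we have $(m,u)=(1-2\eta,\rho)$.

Let $r=\mathbb P(x'=y\mid\phi(x))/\bar D(y)$. When both frames are in the refined class, the refinement changes $r$ from $1/m$ to $(1\pm u)/m$. For independent frames, this event has probability $m^2$ and the two signs are equally likely. Elsewhere $r$ is unchanged.

**Square loss.** The optimal loss is $\frac12\mathbb E[r/(1+r)]$, with the expectation over independent frames. The refinement reduces it by

$$\Gamma(m,u)=\frac{m^3u^2}{2(1+m)\big((1+m)^2-u^2\big)}.$$

We have $\Gamma(2\eta,\beta)\le\frac{16}3\eta^3\beta^2$ and $\Gamma(1-2\eta,\rho)\ge\rho^2/54$. The bad decoder wins if $\rho^2>288\eta^3\beta^2$, which follows from $\rho\ge17\beta\eta^{3/2}$.

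**InfoNCE.** The score $g=r$ is optimal, since it gives the posterior probability that each candidate is the positive one. Suppose $x$ and exactly $J$ negatives lie in the refined class. Let $r_0,\dots,r_J$ be independent and uniform on $\{1-u,1+u\}$, with average $\bar r$. The positive example tilts this law by $r_0$. The reduction in loss is therefore

$$I_J(u)=\mathbb E[r_0\ln(r_0/\bar r)]=i(u)-\mathbb E[\bar r\ln\bar r],\qquad i(u):=\mathbb E[r_0\ln r_0]\in[u^2/2,u^2].$$

Clearly $I_0=0$, and Jensen's inequality gives $I_J\le u^2$. For $J\ge1$, the mean $\bar r$ is an average of pairwise means. Convexity then gives $\mathbb E[\bar r\ln\bar r]\le i(u)/2$, so $I_J\ge u^2/4$.

Now $J$ is binomial with parameters $B$ and $m$. The true decoder gains at most $2\eta\cdot2\eta B\cdot\beta^2$. The bad decoder gains at least $\frac12\cdot\frac12\cdot\rho^2/4$. It wins if $\rho>8\beta\eta\sqrt B$. ∎

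This failure can cost constant value. Add an earlier step with one action that leads to state $0$ and another that leads uniformly to $\{+,-\}$. Let the demonstrator take the second action with probability $2\eta$, and reward only naming the sign of the resulting state. The optimal value is $1$, while $\phi_{\rm bad}$ permits only $1/2$.

### B.6 Why a Large Codebook Fails

**Proof of Theorem 6.** Let $s$ be a uniform sign that is kept with probability $(1+\beta)/2$. Let the noise be the stationary walk (10) with $p=N$ and $\theta=\rho\sqrt N$. Put $x=(s,\xi)$.

With unrestricted heads, forward modeling maximizes $I(t;x')$, where $t=\phi(x)$. The decoder $t=\xi$ is available. By independence and the chain rule, any optimum therefore satisfies

$$I(\xi;\xi')\le I(t;x')\le I(t,s;x')=I(s;s')+I(\xi;\xi')-I(\xi;\xi'\mid t,s).$$

Thus $I(\xi;\xi'\mid t,s)\le I(s;s')\le\beta^2$.

Draw a conditionally independent copy $\tilde\xi$ of $\xi$ given $(t,s)$. Write $T_\xi$ for a row of the noise kernel. Pinsker's inequality and the triangle inequality give

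$$I(\xi;\xi'\mid t,s)\ge\tfrac12\,\mathbb E\,\mathrm{TV}(T_\xi,T_{\tilde\xi})^2\ge\tfrac{\theta^2}8\,\mathbb P(\xi\ne\tilde\xi).$$

Let $J$ be the number of codewords used by both states. The frame is uniform on $2N$ points, which $(t,s)$ divides into at most $N+J$ cells. Hence $\mathbb P(\xi=\tilde\xi)\le(N+J)/(2N)$. Each shared codeword forces at least one point to be misdecoded. It follows that

$$\mathrm{err}(\phi)\ge\frac J{2N}\ge\frac12-\mathbb P(\xi\ne\tilde\xi)\ge\frac12-\frac{8\beta^2}{N\rho^2}.\qquad∎$$
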